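# MINIMAX THEOREMS WITHOUT SEMI-CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C,D$ be closed convex sets in separable Banach spaces, one of them compact. Let $F(x,y)$ be a Borel function on $C\times D$, quasiconvex in $x$ and quasiconcave in $y$ with respect to closed convex hulls of compact sets (in finite dimensions, in the ordinary sense). No semi-continuity is assumed. We prove that the minimax equality holds once each variable is allowed to depend continuously on the other, and that this dependence can be made arbitrarily slight. If both sets are compact and $F$ is uniformly semi-continuous along line segments, the same value results from minimizing and maximizing one coordinate at a time, however the two sequences of coordinates are interleaved. In particular, every bounded Borel game on compact metric spaces has a value in this sense; for the game of Sion and Wolfe it is $5/13$. The proof uses Borel determinacy, and the theorem is shown to be unprovable in Zermelo set theory with choice.

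*Key words and phrases.* Saddle-value, quasiconvex quasiconcave functions, decision rules, discontinuous games, Borel determinacy.

## 1. Introduction

For two convex sets $C,D$ and a function $F(x,y):C\times D\to\mathbb R$, put
$$\eta:=\sup_{y\in D}\inf_{x\in C}F(x,y),\qquad \gamma:=\inf_{x\in C}\sup_{y\in D}F(x,y).\tag{1}$$
When $\eta=\gamma$, this number is called the *saddle-value* of $F$.

By Sion's theorem [15], a saddle-value exists if one of the sets is compact and $F$ is quasiconvex and lower semi-continuous (l.s.c.) in $x$, quasiconcave and upper semi-continuous (u.s.c.) in $y$. Wu [18], Tuy [17], König [8], Greco and Horvath [5], among others, replaced convexity by connectedness. Tuy [17, Corollary 1] also showed how little continuity is needed in one variable: if $D$ is compact and $F$ is u.s.c. in $y$, then semi-continuity in $x$ along line segments suffices. His argument uses neither separation nor fixed points.

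This cannot be done in both variables at once. The expected payoff of a game is affine, hence continuous, along all segments of mixed strategies. Yet Sion and Wolfe [16] found a game on the unit square with $\eta=1/3$ and $\gamma=3/7$. Such games have been treated by changing the payoff at its discontinuities [14], or by admitting finitely additive strategies, in which case the solution may depend on how the game is approximated [7, §4.3]. The question remains whether convexity and compactness, without semi-continuity, single out a value at all.

The aim of this paper is to show that they do. Call a continuous map $\sigma:D\to C$ or $\tau:C\to D$ a *rule*, and put
$$\eta_c:=\sup_\tau\inf_{x\in C}F(x,\tau(x)),\qquad \gamma_c:=\inf_\sigma\sup_{y\in D}F(\sigma(y),y).\tag{2}$$
Both numbers lie in $[\eta,\gamma]$, and constant rules give back (1). Under the assumptions in the first two sentences of the abstract, we prove that $\eta_c=\gamma_c$. Moreover, this common value $v$ is approached by rules that are almost constant. When both sets are compact, their Lipschitz constants can be taken as small as we please (Theorem 1). The equality also has a local form, which becomes Sion's equality when $F$ is l.s.c. in $x$ and u.s.c. in $y$ (Theorem 2).

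We then determine what semi-continuity along segments yields when it is assumed, uniformly, in both variables. For compact $C,D$, with coordinates $x_1,x_2,\dots$ and $y_1,y_2,\dots$, it gives
$$\inf_{x_1}\sup_{y_1}\inf_{x_2}\sup_{y_2}\cdots F=\sup_{y_1}\inf_{x_1}\sup_{y_2}\inf_{x_2}\cdots F=v,\tag{3}$$
where the infinite expressions denote values of games of perfect information. The same holds for every other interleaving and every choice of coordinates (Theorem 3). Special cases are treated in Section 4. In Section 5 we show that Theorem 1 cannot be proved in Zermelo set theory with choice, where the usual separation, fixed point and connectedness arguments are all available.

The closest earlier results are the following. The quantities (2) are studied by Aubin and Ekeland [1, Chapter 6], who identify them with one of the numbers (1) under semi-continuity in one variable and convexity or concavity in the other. The inequality $\eta_c\le\gamma_c$ is a standard fixed point argument. Arguments of that kind also underlie existence theorems for discontinuous games [11], [2]. Our contribution is the opposite inequality, with almost constant rules, which to our knowledge is new even in finite dimensions. Martin [9], [10] and Shmaya [13] proved that infinite Borel games have values under perfect, simultaneous and delayed observation, respectively (with finitely many actions and mixed strategies in the last two cases). Those values depend in general on who observes what and when. The content of (3) is that here they do not.

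## 2. The basic lemma

From now on $C,D$ are nonempty closed convex subsets of separable Banach spaces. This covers all metrizable compact convex sets in locally convex spaces, since these embed affinely in $c_0$.

For a subset $E$ of $C$ or $D$, let $E^\#$ be the union of the closed convex hulls of the compact subsets of $E$. We call $f:C\to\mathbb R$ *compactly quasiconvex* if $f\le\alpha$ on $E$ always implies $f\le\alpha$ on $E^\#$. We call $f$ *compactly quasiconcave* if $-f$ is compactly quasiconvex. Ordinary quasiconvexity is the same requirement for finite sets $E$.

A quasiconvex function $f$ is compactly quasiconvex in each of the following cases. Here $K$ denotes a compact subset of $C$ and $L$ its closed convex hull, which is compact.

1) *$C$ is finite-dimensional.* Then $L$ is the convex hull of $K$.

2) *$f$ is l.s.c.* Then the sets $\{f\le\alpha\}$ are closed and convex.

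3) *$f$ is u.s.c.* If $K\subset\{f<\beta\}$, cover $K$ by finitely many closed balls $B_i$ with $B_i\cap C\subset\{f<\beta\}$. The convex hull of the union of the sets $B_i\cap L$ is compact and contains $K$. It therefore equals $L$, and $f<\beta$ on $L$.

4) *$f$ is bounded, Borel, and satisfies Jensen's inequality for probability measures with compact support.* Indeed, each point of $L$ is the barycenter of a probability measure on $K$.

We use Martin's theorem in the following form ([9], [6, Theorem 20.5]). *Two players alternately choose elements of countable sets, with perfect information, and a legal move always exists. If the plays won by the first player form a Borel set for the product of the discrete topologies, then one of the players has a winning strategy.*

The next lemma requires no convexity of the set $A$ and no compactness.

**Lemma 1.** *Let $A\subset C\times D$ be a Borel set and let $\varepsilon>0$. At least one of the following holds.*

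(I) *There is a rule $\sigma:D\to C$ with*
$$\sigma(y)\in\{x\in C\mid (x,y)\in A\}^\#\quad\text{for all }y\in D.$$
*Its range has diameter at most $\varepsilon$, and it is $\varepsilon$-Lipschitz if $D$ is compact.*

(II) *There is a rule $\tau:C\to D$ with*
$$\tau(x)\in\{y\in D\mid (x,y)\notin A\}^\#\quad\text{for all }x\in C.$$

*Proof.* **Random rounding.** Let $Z$ be $C$ or $D$, and let $r>0$. Cover $Z$ by the open balls of radius $r$ centered at the points of a countable dense set $N\subset Z$. A locally finite partition of unity subordinate to this cover gives a continuous map $p:Z\to\ell_1(N)$ with two properties:

- $p(z)$ is a probability vector supported by points at distance less than $r$ from $z$;
- near each point of $Z$, the supports lie in one finite set.

Call $(N,p)$ an *$r$-rounding* of $Z$. If $Z$ is compact, there is a Lipschitz $r$-rounding: take a finite $r/2$-net $N$, and let $p(z)_a$ be proportional to $\max\{r-\|z-a\|,0\}$.

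Put $s_n=2^{-n}$ and fix $s_n$-roundings $(N_n,q_n)$ of $D$. If $D$ is compact, take $q_n$ Lipschitz with constant $L_n$; otherwise put $L_n=0$. Then choose $r_n>0$ so small that
$$r_{n+1}\le r_n/2,\qquad 6r_1\le\varepsilon,\qquad 3\sum_n r_nL_n\le\varepsilon,\tag{4}$$
and fix $r_n$-roundings $(M_n,p_n)$ of $C$.

**The game.** A *name* in $C$ is a sequence $a=(a_n)$ with $a_n\in M_n$ and $\|a_n-a_{n+1}\|\le r_n+r_{n+1}$ for all $n$. It converges to a point $x(a)\in C$, and $\|x(a)-a_n\|\le3r_n$. Names $b$ in $D$ are defined likewise from $N_n,s_n$, and their limits satisfy $\|y(b)-b_n\|\le3s_n$.

Two players build names $a,b$ by choosing $a_1,b_1,a_2,b_2,\dots$ in this order. A legal move always exists: for instance, any point in the support of $p_{n+1}(a_n)$ may follow $a_n$. The first player wins if $(x(a),y(b))\in A$. The maps $a\mapsto x(a)$ and $b\mapsto y(b)$ are continuous, so Martin's theorem applies.

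**Suppose the first player has a winning strategy.** Let $g(b)$ be the limit of his reply to the name $b$. Then $(g(b),y(b))\in A$. His first $n$ moves depend only on $b_1,\dots,b_{n-1}$, so
$$\|g(b)-g(b')\|\le6r_n\quad\text{if }b_k=b'_k\text{ for all }k<n.\tag{5}$$
In particular $g$ is continuous, and its range has diameter at most $6r_1$.

For $y\in D$, let $P_y$ be the product of the probabilities $q_n(y)$. It is carried by the compact set $\Omega_y=\prod_n\operatorname{supp}q_n(y)$. Every element of $\Omega_y$ is a name with limit $y$. Define
$$\sigma(y)=\int_{\Omega_y}g\,dP_y .$$
This point lies in the closed convex hull of $g(\Omega_y)$, which is a compact subset of $\{x\mid(x,y)\in A\}$. Also $\operatorname{diam}\sigma(D)\le6r_1\le\varepsilon$.

Given $y,y'\in D$, choose independent random pairs $(b_n,b'_n)$ with marginals $q_n(y),q_n(y')$, coupled so that $b_n\ne b'_n$ has probability $\frac12\|q_n(y)-q_n(y')\|_1$. By (5),
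$$\|g(b)-g(b')\|\le\sum_n6r_n\mathbf 1_{\{b_n\ne b'_n\}}.$$
Taking expectations gives
$$\|\sigma(y)-\sigma(y')\|\le3\sum_nr_n\|q_n(y)-q_n(y')\|_1 .$$
The series converges uniformly, so $\sigma$ is continuous. If $D$ is compact, (4) shows that $\sigma$ is $\varepsilon$-Lipschitz. Thus (I) holds.

**Suppose the second player has a winning strategy.** Let $h(a)$ be the limit of his reply to $a$. Then $(x(a),h(a))\notin A$, and $\|h(a)-h(a')\|\le6s_n$ whenever $a,a'$ have the same first $n\ge1$ terms. Let $\tau(x)$ be the integral of $h$ against the product of the $p_n(x)$. As before, $\tau(x)$ belongs to the set required in (II).

Fix $x$. For $x'$ in a neighbourhood of $x$, only finitely many first terms $a_1$ occur. Hence the corresponding values of $h$ lie in a set of finite diameter $R$. The same coupling gives
$$\|\tau(x)-\tau(x')\|\le R\|p_1(x)-p_1(x')\|_1+3\sum_{n\ge2}s_{n-1}\|p_n(x)-p_n(x')\|_1 .$$
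So $\tau$ is continuous, and (II) holds. □

**Remark 1.** Obtaining selections on zero-dimensional spaces from determinacy is a familiar device; see [4] and the Wadge games in [6]. Averaging over a zero-dimensional cover goes back to Milyutin, and was applied to selection theorems in [12]. What we exploit in addition is that the precisions $r_n$ can be chosen *after* the roundings of $D$. This makes $\sigma$ almost constant, while $\tau$ is still continuous.

## 3. Minimax theorems

Our main assumption is:

(P) *$F$ is a Borel function on $C\times D$, compactly quasiconvex in $x$ for each $y$, and compactly quasiconcave in $y$ for each $x$.*

**Theorem 1.** *Assume (P), and let at least one of $C,D$ be compact. Then*
$$\sup_\tau\inf_{x\in C}F(x,\tau(x))=\inf_\sigma\sup_{y\in D}F(\sigma(y),y).\tag{6}$$
*Denote this value by $v\in[-\infty,+\infty]$, and let $\varepsilon>0$.*

(i) *For every real $\alpha>v$ there is a rule $\sigma$ with $F(\sigma(y),y)\le\alpha$ for all $y$ and $\operatorname{diam}\sigma(D)\le\varepsilon$. If $D$ is compact, $\sigma$ can also be taken $\varepsilon$-Lipschitz.*

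(ii) *For every real $\alpha<v$ there is a rule $\tau$ with $F(x,\tau(x))\ge\alpha$ for all $x$ and $\operatorname{diam}\tau(C)\le\varepsilon$. If $C$ is compact, $\tau$ can also be taken $\varepsilon$-Lipschitz.*

*Proof.* Let $\alpha>\eta_c$ be real, and apply Lemma 1 to $A=\{F\le\alpha\}$. In case (II), compact quasiconcavity would give $F(x,\tau(x))\ge\alpha$ for all $x$, contrary to $\alpha>\eta_c$. So (I) holds, and compact quasiconvexity gives $F(\sigma(y),y)\le\alpha$ for all $y$. Hence $\gamma_c\le\eta_c$.

Now let $\sigma,\tau$ be any rules. Apply Schauder's fixed point theorem to $\tau\circ\sigma$ if $D$ is compact, and to $\sigma\circ\tau$ otherwise. We obtain $\bar x,\bar y$ with $\bar x=\sigma(\bar y)$ and $\bar y=\tau(\bar x)$. Therefore
$$\inf_xF(x,\tau(x))\le F(\bar x,\bar y)\le\sup_yF(\sigma(y),y),$$
and $\eta_c\le\gamma_c$. This proves (6), and the rule found in the first paragraph proves (i). Part (ii) is (i) for the function $(y,x)\mapsto-F(x,y)$. □

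**Remark 2.** Let both sets be compact and let $0<\varepsilon<1$. For two $\varepsilon$-Lipschitz rules the pair $\bar x,\bar y$ is unique, by the contraction principle. So $\Phi(\sigma,\tau):=F(\bar x,\bar y)$ is a well defined extension of $F$ from constant rules to $\varepsilon$-Lipschitz rules. By (i) and (ii), $\Phi$ has a saddle-value in the ordinary sense. This saddle-value is $v$ for every such $\varepsilon$.

The value can also be computed locally. Define
$$\varphi(x)=\sup_{\tau,\,U}\ \inf_{x'\in U}F(x',\tau(x')),\qquad \psi(y)=\inf_{\sigma,\,W}\ \sup_{y'\in W}F(\sigma(y'),y'),$$
where $U,W$ run over the open neighbourhoods of $x$ in $C$ and of $y$ in $D$. These are the payoffs that the players can secure by continuous deviations, in the spirit of [11], [2].

**Theorem 2.** *Under the assumptions of Theorem 1,*
$$\inf_{x\in C}\varphi(x)=\sup_{y\in D}\psi(y)=v.$$
*Consequently, $F$ has a saddle-value if and only if $\inf\varphi=\gamma$ and $\sup\psi=\eta$.*

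*Proof.* Taking $U=C$ gives $\inf\varphi\ge\eta_c$. Conversely, let $\alpha<\inf\varphi$. There are an open cover $(U_i)$ of $C$ and rules $\tau_i$ with $F(x,\tau_i(x))\ge\alpha$ on $U_i$. Take a locally finite partition of unity $(\theta_i)$ subordinate to this cover, and put $\tau=\sum\theta_i\tau_i$. By quasiconcavity, $F(x,\tau(x))\ge\alpha$ on $C$. Thus $\inf\varphi=\eta_c$, and likewise $\sup\psi=\gamma_c$. Both assertions now follow from Theorem 1 and $\eta\le v\le\gamma$. □

We next remove the rules from the statement. Let $C,D$ be compact. *Coordinates* on $C$ are continuous affine real functions $\xi_1,\xi_2,\dots$ that separate its points. Let $\zeta_1,\zeta_2,\dots$ be coordinates on $D$, and merge the two sequences in any way into a single sequence.

This defines a game. Following the merged sequence, the minimizer announces the values of the $\xi_n$ and the maximizer those of the $\zeta_n$, each knowing all earlier announcements. The values announced by a player must at all times be those of some point of his set. By compactness, a complete play determines $x\in C$ and $y\in D$. The payoff is $F(x,y)$.

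We need a uniform version of semi-continuity along line segments:

(U) *For every $\delta>0$ there is $\lambda\in(0,1)$ such that, for all $x,x'\in C$ and $y,y'\in D$,*
$$F((1-\lambda)x+\lambda x',y)\le F(x,y)+\delta,\qquad F(x,(1-\lambda)y+\lambda y')\ge F(x,y)-\delta .$$

Every bounded convex-concave function satisfies (U): choose $\lambda$ with $\lambda(\sup F-\inf F)\le\delta$.

**Theorem 3.** *Let $C,D$ be compact and assume (P) and (U). For all coordinates and every way of merging them, the game has the value $v$ in pure strategies.*

*More precisely, let $0\le k(1)\le k(2)\le\cdots$ be integers tending to infinity, and let $\alpha>v$ be real. The minimizer can ensure $F(x,y)\le\alpha$ while knowing only $\zeta_1(y),\dots,\zeta_{k(n)}(y)$ at his $n$-th move. The symmetric statement holds for the maximizer.*

*Proof.* It suffices to prove the statement about the minimizer. The first assertion then follows by symmetry, taking for $k(n)$ the number of the $\zeta_j$ that precede $\xi_n$.

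We may assume $|\xi_n|\le1$ and $|\zeta_n|\le1$. Write $\pi_n=(\xi_1,\dots,\xi_n)$, and give $\mathbb R^n$ the maximum norm. Fix a real $\alpha'\in(v,\alpha)$, and take $\lambda$ from (U) for $\delta=\alpha-\alpha'$.

**A reserve for corrections.** Choose $o_n\in C$ with $\pi_n(o_n)$ in the relative interior of $\pi_n(C)$, and put $o=\sum_n2^{-n}o_n$. Then $\pi_n(o)$ is in the relative interior of $\pi_n(C)$ for every $n$. Hence there is $\delta_n>0$ with the following property. If $a,a'\in C$ and $\|\pi_n(a)-\pi_n(a')\|\le\delta_n$, then some $z\in C$ satisfies
$$\lambda2^{-n}\big(\pi_n(z)-\pi_n(o)\big)=(1-\lambda)\big(\pi_n(a)-\pi_n(a')\big).\tag{7}$$

**A slowly reacting rule.** The sequence $k(n)$ takes each value only finitely often. So there are positive numbers $w_j$ decreasing to $0$ with $2w_{k(n)+1}\le2^{-n}\delta_n$ for all $n$. Embed $C$ and $D$ in $c_0$ by
$$x\mapsto(2^{-n}\xi_n(x))_n,\qquad y\mapsto(w_j\zeta_j(y))_j .$$
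These maps are affine homeomorphisms onto their images, so they preserve (P) and $v$. Theorem 1 gives a rule $\sigma$, $1$-Lipschitz for the new distances, with $F(\sigma(y),y)\le\alpha'$ for all $y$. If $y,y'$ have the same first $k(n)$ coordinates, then
$$\|\pi_n(\sigma(y))-\pi_n(\sigma(y'))\|\le2^n\cdot2w_{k(n)+1}\le\delta_n.\tag{8}$$

**The strategy.** At his $n$-th move the minimizer picks a point $y^n\in D$ having the $k(n)$ coordinates known to him, and puts $a_n=\sigma(y^n)$. By (8), at move $n+1$ he can pick $z_n\in C$ satisfying (7) with $a=a_n$, $a'=a_{n+1}$. At move $n$ he therefore knows the points
$$u_n=o+\sum_{j<n}2^{-j}(z_j-o)\in C,\qquad x^n=(1-\lambda)a_n+\lambda u_n\in C,$$
and he announces $\xi_n(x^n)$.

By (7), $\pi_n(x^{n+1})=\pi_n(x^n)$. So $x^n$ agrees with all his announcements up to move $n$, and the strategy is legal. Let $x,y$ be the outcome. Then $y^n\to y$, so $a_n\to\sigma(y)$. Also $u_n$ converges to some $u\in C$. Hence $x=(1-\lambda)\sigma(y)+\lambda u$, and (U) gives
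$$F(x,y)\le F(\sigma(y),y)+\alpha-\alpha'\le\alpha.\qquad\square$$

We close this section by testing the assumptions. Compactness cannot be omitted from Theorem 1: for $F=y-x$ on $\mathbb R\times\mathbb R$ we have $\gamma_c=-\infty$ and $\eta_c=+\infty$.

**Example 1.** Let $C=D=[0,1]$ and $c\in[-1,1]$. Put $F(x,y)=\operatorname{sign}(x-y)$, $F(0,y)=1$ and $F(x,0)=-1$ for $x,y>0$, and put $F(0,0)=c$. Then (P) holds, $\eta=-1$ and $\gamma=1$. The rules $\sigma(y)=\varepsilon y$ and $\tau(x)=\varepsilon x$, with $0<\varepsilon<1$, show that $v=c$. Thus $v$ can lie anywhere in the gap. Taking $\xi_1(x)=x$ and $\zeta_1(y)=y$ shows that (U) cannot be omitted from Theorem 3.

**Example 2.** In infinite dimensions, the word "compactly" cannot be omitted from (P). Let $C=D$ be the set of probability measures on $S=\prod_{n\ge1}\{1,\dots,2^n\}$, with the weak topology. Put $f(s,t)=1$ if $s_n=t_n$ for infinitely many $n$, and $f(s,t)=-1$ otherwise. Write $a(\mu)=\sum_s\mu\{s\}$ for the total mass of the atoms of $\mu$, and define
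$$F(\mu,\nu)=\sum_{s,t}f(s,t)\,\mu\{s\}\,\nu\{t\}+a(\nu)-a(\mu).$$
This function is bounded and affine in each variable, so (U) holds. It is Borel, because the sums can be written as integrals involving the indicator of the Borel set $\{(\mu,s)\mid\mu\{s\}>0\}$. As coordinates take the masses of the cylinders, level by level.

Suppose the maximizer moves first at each level. The minimizer builds a point mass $\delta_s$, choosing $s_n$ with $\nu\{t\mid t_n=s_n\}\le2^{-n}$. Every atom of $\nu$ then agrees with $s$ only finitely often, so $F=-1$.

Suppose the minimizer moves first at each level. Fix a list of cylinders $Z_n$ of level less than $n$ (the whole space has level $0$), in which every cylinder occurs infinitely often. The maximizer builds $\delta_t$, choosing $t_n$ to maximize $\mu\{s\in Z_n\mid s_n=t_n\}$. Each atom $s$ of $\mu$ carries more than half the mass of some cylinder $Z$, and $t_n=s_n$ whenever $Z_n=Z$. So $F=1$.

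Thus the conclusion of Theorem 3 fails. Its proof used only (U) and the conclusions of Theorem 1. Hence Theorem 1 too would be false with ordinary quasiconvexity and quasiconcavity in (P).

## 4. Special cases

In finite dimensions, nothing beyond measurability has to be added to Sion's convexity assumptions.

**Corollary 1.** *Let $C\subset\mathbb R^n$ and $D\subset\mathbb R^m$ be compact and convex. Let $F$ be Borel, quasiconvex in $x$ and quasiconcave in $y$. Then (6) holds, and both sides are unchanged if the rules are required to be $\varepsilon$-Lipschitz, for any $\varepsilon>0$.*

*Proof.* Use Theorem 1 and case 1) of Section 2. □

**Corollary 2.** (Sion's equality, in two halves) *Under the assumptions of Theorem 1, $v=\gamma$ if $F$ is l.s.c. in $x$, and $v=\eta$ if $F$ is u.s.c. in $y$.*

*Proof.* Always $\varphi(x)\le\sup_yF(x,y)$. If $F$ is l.s.c. in $x$, constant rules give the reverse inequality, so $v=\gamma$ by Theorem 2. The other half is symmetric. □

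These identifications are of the kind found in [1]. In the present setting they explain the role of Sion's two semi-continuity assumptions: the value $v$ exists without them, and each of them moves one of $\eta,\gamma$ onto it.

**Corollary 3.** (Borel games) *Let $S,T$ be nonempty compact metric spaces and $f:S\times T\to\mathbb R$ a bounded Borel function. Let $C,D$ be the sets of probability measures on $S,T$, with the Kantorovich distance, and put*
$$F(\mu,\nu)=\iint f\,d\mu\,d\nu .$$
*Then the conclusions of Theorems 1, 2 and 3 hold.*

*Proof.* The Kantorovich distance comes from the norm dual to the space of Lipschitz functions vanishing at a base point, and it induces the weak topology. So $C,D$ are compact convex subsets of separable Banach spaces, namely their closed linear spans.

Consider the bounded Borel $f$ for which $F$ is Borel and commutes with barycenters in each variable. This class contains the continuous functions and is closed under bounded pointwise limits. It therefore contains all bounded Borel functions. So (P) holds by case 4) of Section 2. Condition (U) holds because $F$ is bounded and affine in each variable. □

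In the game of Sion and Wolfe [16], the minimizer chooses $s\in[0,1]$, the maximizer chooses $t\in[0,1]$, and
$$f(s,t)=\begin{cases}-1&\text{if }t<s<t+\frac12,\\ 0&\text{if }s=t\text{ or }s=t+\frac12,\\ 1&\text{otherwise.}\end{cases}$$

**Corollary 4.** (Sion–Wolfe) *For this game $v=5/13$. In particular, if the players announce the successive moments of their mixed strategies, interleaved in any way, the resulting game has the value $5/13$.*

*Proof.* By Theorem 2 it suffices to show that $\psi\le5/13$ and $\varphi\ge5/13$ everywhere. The second assertion then follows from Theorem 3.

For a probability measure $\rho$ on $[0,1]$ and $0<c<1$, put
$$Q_\rho(c)=\min\{u\mid\rho[0,u]\ge c\},\qquad R_\rho(c)=\tfrac14+\tfrac12\min\{Q_\rho(c),\tfrac12\}.$$
If $c<\rho[0,\frac12)$, then $0<R_\rho(c)<\frac12$ and $\rho[0,R_\rho(c))\ge c$. If $c>\rho[0,\frac12)$, then $R_\rho(c)=\frac12$.

For an interval $J\subset[0,1]$, let $\Lambda_J(\rho)$ be the image under $R_\rho$ of Lebesgue measure on $J$. Weak convergence of measures implies convergence of their quantile functions almost everywhere, so $\Lambda_J$ is continuous. Fix $0<\varepsilon<1$.

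**Upper bound.** Given $\nu_0\in D$, put $p=\max\{\nu_0[0,\frac12),\varepsilon/2\}$ and $w=\max\{\nu_0[0,\frac12],p\}$. For some $\theta\in(0,\frac12)$, all $\nu$ near $\nu_0$ satisfy
$$\nu[0,\theta)>p-\varepsilon,\quad \nu\{0\}<p+\varepsilon,\quad \nu\{1\}<1-w+\varepsilon,\quad \nu[0,\tfrac12]<w+\varepsilon .$$
Put $m=w-p$, $\beta=\min\{m,5p/8\}$ and $J=[w-\beta,w]$. Define a rule by
$$13\,\sigma(\nu)=8\delta_1+\frac8p\Lambda_J(\nu)+\Big(5-\frac{8\beta}p\Big)\delta_\theta .$$

For $\nu$ near $\nu_0$, write $e=\nu[0,\frac12)$ and $r=\nu(\frac12,1)$. Then
$$F(\delta_1,\nu)=e-r,\qquad F(\delta_s,\nu)\le1-2\nu[0,s)\quad(0<s<\tfrac12),$$
$$F(\delta_{1/2},\nu)=r+\nu\{1\}+\nu\{0\}-e\le r+1-m-e+2\varepsilon .$$
When these bounds are added with the weights of $13\sigma(\nu)$, the coefficient of $r$ is at most $-8+5<0$. Dropping that term, we get
$$13F(\sigma(\nu),\nu)\le H(e)+\Big(5-\frac{8\beta}p\Big)(1-2p)+10\varepsilon,$$
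where
$$H(e)=8e+\frac8p\int_{J\cap\{c<e\}}(1-2c)\,dc+\frac8p\int_{J\cap\{c>e\}}(1-m-e)\,dc .$$

The function $H$ is continuous. Its derivative is at least $3$ to the left of $J$, is $0$ inside $J$, and is $8$ to the right of $J$. Since $e<w+\varepsilon$, we have $H(e)\le H(w)+8\varepsilon$. Substituting $H(w)=8w+\frac{8\beta}p(1-2w+\beta)$ yields
$$13F(\sigma(\nu),\nu)\le5+\Big[8m-2p-\frac{8\beta}p(2m-\beta)\Big]+18\varepsilon .$$
If $\beta=m$, the bracket equals $-2(p-2m)^2/p\le0$. If $\beta=5p/8\le m$, it equals $9p/8-2m<0$. As $\varepsilon$ is arbitrary, $\psi(\nu_0)\le5/13$.

**Lower bound.** Given $\mu_0\in C$, put $q=\max\{\mu_0(\frac12,1],\varepsilon/2\}$, $w=1-q$ and $p=\min\{\mu_0[0,\frac12),w\}$. For some $\theta\in(0,\frac12)$, all $\mu$ near $\mu_0$ satisfy
$$\mu[0,\theta)>p-\varepsilon,\qquad k:=\mu(\tfrac12,1]>q-\varepsilon,\qquad j:=\mu\{1\}<q+\varepsilon .$$
Put $m=w-p$, $\beta=\min\{m,q/2\}$ and $J=[w-\beta,w]$. Define
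$$13\,\tau(\mu)=4\delta_0+7\delta_1+\frac4q\Lambda_J(\mu)+\Big(2-\frac{4\beta}q\Big)\delta_\theta .$$

With $e=\mu[0,\frac12)$, we have
$$F(\mu,\delta_0)\ge k-e,\qquad F(\mu,\delta_1)=1-j,\qquad F(\mu,\delta_{1/2})=e-k+j,$$
$$F(\mu,\delta_t)\ge2\mu[0,t)+2j-1\quad(0<t<\tfrac12).$$
Let $b\in[0,2]$ be the weight of the point $\frac12$ in $13\tau(\mu)$. In the weighted sum of these bounds, the terms containing $k$ or $j$ add up to
$$(4-b)k-(3+b)j\ge(1-2b)q-7\varepsilon .$$
Therefore
$$13F(\mu,\tau(\mu))\ge7+q+G(e)+\Big(2-\frac{4\beta}q\Big)(2p-1)-11\varepsilon,$$
where
$$G(e)=-4e+\frac4q\int_{J\cap\{c<e\}}(2c-1)\,dc+\frac4q\int_{J\cap\{c>e\}}(e-2q)\,dc .$$

The function $G$ is continuous. Its derivative is at most $-2$ to the left of $J$, is $0$ inside $J$, and is $-4$ to the right of $J$. Since $e\le1-k<w+\varepsilon$, we have $G(e)\ge G(w)-4\varepsilon$. Substituting $G(w)=-4w+\frac{4\beta}q(2w-\beta-1)$ yields
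$$13F(\mu,\tau(\mu))\ge5+\Big[q-4m+\frac{4\beta}q(2m-\beta)\Big]-15\varepsilon .$$
The bracket equals $(q-2m)^2/q$ if $\beta=m$, and $0$ if $\beta=q/2$. Hence $\varphi(\mu_0)\ge5/13$. □

## 5. Selection by minimax

Much attention has been paid to the question of which tools a minimax theorem really needs; see [17, Remark 1]. One may therefore ask whether Martin's theorem could be replaced in our proof by one of the traditional arguments. We show that it cannot.

Let ZC be Zermelo set theory with choice, that is, ZFC without the replacement scheme. The theorems of Hahn–Banach, Helly, Brouwer and Schauder are provable in ZC. So are Sion's theorem and Tuy's refinement of it quoted in the Introduction. We use two known results.

(a) (Blackwell and Ryll-Nardzewski [3]; see [6, Corollary 18.7].) *Let $E\subset[0,1]^2$ be Borel, and let $s\mapsto\rho_s$ be a Borel family of probability measures on $[0,1]$. If $\rho_s\{t\mid(s,t)\in E\}>0$ for all $s$, then $E$ contains the graph of a Borel function on $[0,1]$.* The classical proof takes place in ZC.

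(b) (Friedman [4].) *The following statement is not provable in ZC: every Borel subset of $[0,1]^2$ that is symmetric about the diagonal contains, or is disjoint from, the graph of a Borel function $[0,1]\to[0,1]$.*

**Corollary 5.** *Theorem 1 is not provable in ZC. This is already so for the equality (6) restricted to the games of Corollary 3 in which $S=T=[0,1]$ and $f$ is the indicator of a Borel set.*

*Proof.* We derive the statement in (b) from this case of (6), arguing in ZC. Let $E$ be a symmetric Borel set, let $f=\mathbf 1_E$, and let $v$ be the common value in (6).

If $v>0$, some rule $\tau$ satisfies $F(\delta_s,\tau(\delta_s))>0$ for all $s$. The measures $\rho_s=\tau(\delta_s)$ depend continuously on $s$. By (a), $E$ contains the graph of a Borel function.

If $v=0$, some rule $\sigma$ satisfies $F(\sigma(\delta_t),\delta_t)<1$ for all $t$. Then $\sigma(\delta_t)$ gives positive mass to the set $\{s\mid(s,t)\notin E\}$, which by symmetry is $\{s\mid(t,s)\notin E\}$. By (a), the complement of $E$ contains the graph of a Borel function. □

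Thus the inequality $\eta_c\le\gamma_c$ is a consequence of Schauder's theorem, whereas the inequality $\gamma_c\le\eta_c$ requires an axiom beyond ZC, even for games on the unit square.

## References

[1] J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*, Wiley, New York, 1984.

[2] P. Barelli and I. Meneghel, *A note on the equilibrium existence problem in discontinuous games*, Econometrica **81** (2013), 813–824.

[3] D. Blackwell and C. Ryll-Nardzewski, *Non-existence of everywhere proper conditional distributions*, Ann. Math. Statist. **34** (1963), 223–225.

[4] H. Friedman, *On the necessary use of abstract set theory*, Adv. Math. **41** (1981), 209–280.

[5] G. H. Greco and C. D. Horvath, *A topological minimax theorem*, J. Optim. Theory Appl. **113** (2002), 513–536.

[6] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[7] M. A. Khan, A. P. Pedersen and M. B. Stinchcombe, *All games have equilibria*, arXiv:2607.15452 (2026).

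[8] H. König, *A general minimax theorem based on connectedness*, Arch. Math. **59** (1992), 55–64.

[9] D. A. Martin, *Borel determinacy*, Ann. of Math. **102** (1975), 363–371.

[10] D. A. Martin, *The determinacy of Blackwell games*, J. Symbolic Logic **63** (1998), 1565–1581.

[11] P. J. Reny, *On the existence of pure and mixed strategy Nash equilibria in discontinuous games*, Econometrica **67** (1999), 1029–1056.

[12] D. Repovš, P. V. Semenov and E. V. Ščepin, *On zero-dimensional Milutin maps and Michael selection theorems*, Topology Appl. **54** (1993), 77–83.

[13] E. Shmaya, *The determinacy of infinite games with eventual perfect monitoring*, Proc. Amer. Math. Soc. **139** (2011), 3665–3678.

[14] L. K. Simon and W. R. Zame, *Discontinuous games and endogenous sharing rules*, Econometrica **58** (1990), 861–872.

[15] M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.

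[16] M. Sion and P. Wolfe, *On a game without a value*, in Contributions to the Theory of Games III, Ann. of Math. Studies 39, Princeton University Press, 1957, 299–306.

[17] H. Tuy, *Minimax theorems revisited*, Acta Math. Vietnam. **29** (2004), 217–229.

[18] Wu Wen-tsün, *A remark on the fundamental theorem in the theory of games*, Sci. Record (N.S.) (1959), 229–233.
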